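# Local Consistency and MAX SAT Relaxations: Equivalence by a Single Exchange

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference in graphical models built from weighted logical clauses is commonly approximated by one of two linear programs. The MAX SAT relaxation has rounding guarantees, and the local consistency relaxation has scalable solvers. Bach, Broecheler, Huang, and Getoor prove that the two are equivalent by analyzing Karush-Kuhn-Tucker conditions. In this paper, we prove their theorem in full with one elementary step: exchanging the value of one variable between two states. The proof uses no duality or induction. Unlike the classical route through the sharpness of the union bound, it also needs neither a separate upper bound nor the construction of a distribution that attains it.

**Keywords:** Markov random fields, MAP inference, MAX SAT, linear programming relaxations

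## 1. Introduction

Structured prediction problems are often modeled with logical rules that usually, but not always, hold. Attaching weights to such rules defines a Markov random field (MRF). Finding a most probable assignment in this model, i.e., MAP inference, is NP-hard, so in practice it is replaced by a convex relaxation.

Two relaxations are prominent. The *MAX SAT relaxation* of Goemans and Williamson (1994) gives each variable a fractional truth value. The *local consistency relaxation* (Wainwright and Jordan, 2008) gives each clause a probability distribution over its variables. Bach, Huang, and Getoor (2015) discovered that they are equivalent, and Bach et al. (2017) made this theorem the basis of hinge-loss MRFs and probabilistic soft logic.

In this paper, we give a simpler proof of that theorem. The two objectives differ only in whether a clause's number of true literals is capped at 1 before or after it is averaged. The order matters only if that number is sometimes below 1 and sometimes above 1. An optimal distribution never allows both, because a state with a spare true literal can give it to the state with none.

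We define the relaxations and state the theorem in Section 2. In Section 3, we credit earlier work and compare the available proofs. Appendix A contains the complete proof.

## 2. Convex Inference for Clause-Based Graphical Models

Let $x_1,\dots,x_n$ be Boolean variables and let $C_1,\dots,C_m$ be disjunctive clauses. As in Bach et al. (2017), no clause mentions a variable twice. We write $I_j^+$ and $I_j^-$ for the indices of the unnegated and negated variables of $C_j$, and $I_j$ for their union. For any real vector $\boldsymbol z$ whose index set includes $I_j$, let

$$
N_j(\boldsymbol z)\triangleq\sum_{i\in I_j^+}z_i+\sum_{i\in I_j^-}(1-z_i).
$$

This function is affine, and on Boolean vectors it counts the true literals of $C_j$. Thus $\min\{N_j(\boldsymbol x),1\}$ is 1 if $\boldsymbol x$ satisfies $C_j$ and 0 if it does not.

**Definition 1.** *Given clauses $C_1,\dots,C_m$ and weights $w_1,\dots,w_m\ge 0$, the corresponding **logical MRF** is the distribution on $\{0,1\}^n$ with*

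$$
P(\boldsymbol x)\propto\exp\Big(\sum_{j=1}^m w_j\min\{N_j(\boldsymbol x),1\}\Big).
$$

MAP inference maximizes the exponent, which is the total weight of the satisfied clauses.

### 2.1 MAX SAT Relaxation

The first relaxation keeps this objective and lets the variables range over the unit interval:

$$
\max_{\boldsymbol y\in[0,1]^n}G(\boldsymbol y),
\qquad
G(\boldsymbol y)\triangleq\sum_{j=1}^m w_j\min\{N_j(\boldsymbol y),1\}. \tag{1}
$$

Goemans and Williamson (1994) showed how to round any optimum of objective (1) to a Boolean assignment with at least $3/4$ of the best possible weight.

### 2.2 Local Consistency Relaxation

The second relaxation chooses a marginal probability $\mu_i$ for each variable and a probability distribution $\theta_j$ on the states $\{0,1\}^{I_j}$ for each clause. The *first-order local polytope* $\mathbb L$ consists of the choices $(\boldsymbol\theta,\boldsymbol\mu)$, with $\boldsymbol\mu\in[0,1]^n$, such that

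$$
\mathbb E_{\theta_j}[x_i]=\mu_i\qquad\text{for all } j \text{ and all } i\in I_j. \tag{2}
$$

(Because $x_i$ is Boolean, this also gives $x_i=0$ probability $1-\mu_i$.) The *first-order local consistency relaxation* is

$$
\max_{(\boldsymbol\theta,\boldsymbol\mu)\in\mathbb L}F(\boldsymbol\theta),
\qquad
F(\boldsymbol\theta)\triangleq\sum_{j=1}^m w_j\,\mathbb E_{\theta_j}\big[\min\{N_j,1\}\big]. \tag{3}
$$

We call $\boldsymbol\mu^\star$ a *partial optimum* of objective (3) if $(\boldsymbol\theta^\star,\boldsymbol\mu^\star)$ is an optimum for some $\boldsymbol\theta^\star$.

**Theorem 2** (Bach et al., 2015, 2017). *For every logical MRF and every $\boldsymbol\mu\in[0,1]^n$,*

$$
\max_{\boldsymbol\theta\,:\,(\boldsymbol\theta,\boldsymbol\mu)\in\mathbb L}F(\boldsymbol\theta)=G(\boldsymbol\mu).
$$

*Consequently, objectives (1) and (3) have the same optimal value, and the partial optima of (3) are exactly the optima of (1).*

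The theorem lets one solve either relaxation with the algorithms of the other, while keeping the rounding guarantee. Its proof is in Appendix A, and a small example shows the whole idea.

Take the clause $x_1\vee x_2$ with $\mu_1=\mu_2=1/2$. The uniform distribution satisfies the clause with probability $3/4$. It has mass on $(0,0)$, which lacks a true literal, and on $(1,1)$, which has one to spare. Exchanging the first coordinates of these two states turns them into $(1,0)$ and $(0,1)$. The marginals stay the same, and the clause is now always satisfied.

## 3. Related Work

The closest work is the proof in Appendix A of Bach et al. (2017). It splits objective (3) into an inner linear program for each clause and evaluates that program through five lemmas. The central one introduces Karush-Kuhn-Tucker multipliers for the marginal, normalization, and nonnegativity constraints, bounds them, and applies complementary slackness. The support property in our Lemma 3 is an intermediate conclusion of that analysis and is due to those authors. We obtain it directly by an exchange, and then a single displayed equation replaces the remaining lemmas.

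For one clause, Theorem 2 says that the largest possible probability of a union of events with probabilities $p_1,\dots,p_k$ is $\min\{\sum_i p_i,1\}$. This is the classical sharpness of Boole's bound (Fréchet, 1935), which Hailperin (1965) treated by linear programming. That fact contains the whole difficulty of the theorem, so we do not assume it. Related forms appear in machine learning. Martins et al. (2015) describe the marginal polytopes of OR factors. Kreinovich and Baral (2016) characterize the Łukasiewicz conjunction by building explicit convex combinations of Boolean vectors, with a case analysis and an iteration over coordinates.

The shortest earlier argument that we know for the classical fact is a folklore one based on systematic sampling (Madow, 1949). It has two halves. The first applies the union bound. The second orders the events, lays consecutive arcs of lengths $p_i$ around a circle of circumference 1, and draws a uniform point. One then checks the marginals and computes the length that the arcs cover. The exchange argument replaces both halves, since it yields the equality at once. It stays on the given finite state space and involves no auxiliary random variable, ordering, or partial sums. The circle argument is also brief, so the saving over it is smaller than the saving over the original proof. It additionally produces an explicit maximizer, which Theorem 2 does not require.

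Exchanges that preserve marginals are a standard tool. Uncrossing, which moves mass from two sets to their union and intersection, is used to identify the Lovász extension with the convex closure of a submodular function (see Dughmi, 2009, Section 3.1.3). Our step is an uncrossing run backward. Similar transfers within 0/1 matrices appear in proofs of the Gale-Ryser theorem (e.g., Krause, 1996). Our contribution is the observation that one such step proves the equivalence of the two relaxations.

## 4. Conclusion

In this paper we derived the equivalence of the local consistency and MAX SAT relaxations from one exchange. The argument covers clauses of any length and sign pattern, all nonnegative weights, and all marginals, including those on the boundary of the cube. It also explains the equivalence: at an optimum, each clause of positive weight uses only one linear piece of its hinge.

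## Appendix A. Proof of Theorem 2

Fix $\boldsymbol\mu\in[0,1]^n$. The set of $\boldsymbol\theta$ with $(\boldsymbol\theta,\boldsymbol\mu)\in\mathbb L$ is compact, and it is nonempty because each $\theta_j$ can be a product distribution. Let $\boldsymbol\theta$ maximize the linear function $F$ on this set. We first show that no clause of positive weight has mass strictly on both sides of its hinge.

**Lemma 3.** *If $w_j>0$, then $N_j\ge1$ on the whole support of $\theta_j$, or $N_j\le1$ on the whole support of $\theta_j$.*

**Proof.** Otherwise, the support contains a state $\boldsymbol a$ with no true literals and a state $\boldsymbol b$ with at least two. Choose a variable whose literal is true in $\boldsymbol b$, and exchange its values in $\boldsymbol a$ and $\boldsymbol b$. Both of the resulting states, $\boldsymbol a'$ and $\boldsymbol b'$, satisfy $C_j$.

Move mass $\varepsilon=\min\{\theta_j(\boldsymbol a),\theta_j(\boldsymbol b)\}>0$ from $\boldsymbol a$ to $\boldsymbol a'$, and the same mass from $\boldsymbol b$ to $\boldsymbol b'$. Since $\boldsymbol a'+\boldsymbol b'=\boldsymbol a+\boldsymbol b$, constraint (2) still holds. But $F$ has increased by $w_j\varepsilon>0$, contradicting maximality. ∎

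The theorem now follows by linearity of expectation.

**Theorem 2.** *For every logical MRF and every $\boldsymbol\mu\in[0,1]^n$,*

$$
\max_{\boldsymbol\theta\,:\,(\boldsymbol\theta,\boldsymbol\mu)\in\mathbb L}F(\boldsymbol\theta)=G(\boldsymbol\mu).
$$

*Consequently, objectives (1) and (3) have the same optimal value, and the partial optima of (3) are exactly the optima of (1).*

**Proof.** The function $t\mapsto\min\{t,1\}$ is affine on $t\ge1$ and on $t\le1$. So whenever $w_j>0$, Lemma 3 and then constraint (2) give

$$
\mathbb E_{\theta_j}\big[\min\{N_j,1\}\big]
=\min\big\{\mathbb E_{\theta_j}[N_j],1\big\}
=\min\{N_j(\boldsymbol\mu),1\}.
$$

Multiplying by $w_j$ and summing yields $F(\boldsymbol\theta)=G(\boldsymbol\mu)$, since clauses of weight zero contribute to neither side. Maximizing over $\boldsymbol\theta$ therefore turns objective (3) into objective (1), so they have the same optimal value and the same optimal $\boldsymbol\mu$. ∎
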